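\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ELL}{\mathrm{L}^{2}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A short proof of convergence of Markov chains\\ via weak Poincar\'e inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrieu, Lee, Power and Wang showed that a weak Poincar\'e inequality for a
Markov chain implies an explicit, typically subgeometric, bound on its
convergence to equilibrium. We give a short, self-contained proof of their
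theorem, with the same rate function and no additional assumption. The weak
inequality is read directly as a lower bound on a Rayleigh quotient. This one
bound shows both that the rate function is well defined and that the chain
converges at that rate, so the convex analysis in the original proof is no
longer needed. It also gives a slightly sharper integral estimate, which loses
nothing in the geometric case.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Many Markov chain Monte Carlo algorithms have no spectral gap, pseudo-marginal
methods with unbounded weights being a standard example. Weak Poincar\'e
inequalities, developed for Markov semigroups by R\"ockner and Wang \cite{RW},
allow such chains to be studied through their Dirichlet forms nonetheless. The
basic result in discrete time is due to Andrieu, Lee, Power and Wang
\cite[Theorem~8]{ALPW}: a weak Poincar\'e inequality for $P^{*}P$ implies
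\[
\|P^{n}f\|_{2}^{2}\le\Phi(f)\,F_{a}^{-1}(n),
\]
where $F_{a}$ is an explicit integral. This is the theorem through which the
comparison inequalities of \cite{ALPW} become rates of convergence.

The original proof first establishes a list of properties of a convex conjugate
$K^{*}$ \cite[Lemma~64]{ALPW}. These feed into two separate arguments, one to
show that $F_{a}^{-1}$ is defined on the whole half-line, and one to change the
normalisation at each step of the chain. The later accounts known to us rely on
this proof. It is invoked in \cite[Theorem~8]{ALPW2}, and through that result in
\cite[Proposition~5]{Qin}, and it is adapted to continuous time in
\cite[Theorem~3.1]{GRW}.

Our purpose is to replace the list and both arguments by a single inequality,
Lemma~\ref{lem:key}, whose proof is a division followed by a rearrangement. The
summation that concludes our proof is the one in \cite{ALPW}, and is familiar
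from mixing time bounds such as those of \cite{MP}. Bounding a Rayleigh quotient
in terms of a ratio of norms is the idea behind the spectral profile
\cite[Lemma~2.1]{GMT}. What we add is the observation that such a bound can be
read off the weak inequality with no preparation, and that it suffices for the
whole theorem.

Section~\ref{sec:general} contains the statement and its complete proof, which
we compare with earlier arguments in Section~\ref{sec:compare}.
Sections~\ref{sec:sharper} and~\ref{sec:rev} give the sharper estimate and the
reversible form of the theorem; their proofs are in the appendix. Results of
\cite{ALPW} are numbered as in the arXiv version of August 2022.

\subsection{Notation}

We fix a probability space $(\mathsf{E},\mathcal{F},\mu)$ and a $\mu$-invariant
Markov kernel $P$.
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{2}$ are the inner product and
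norm of $\ELL(\mu)$, and $\ELL_{0}(\mu)$ is the subspace of functions with mean
zero. By invariance and Jensen's inequality, $P$ is a contraction of
$\ELL_{0}(\mu)$. Its adjoint is $P^{*}$.
\item The Dirichlet form of a bounded operator $T$ is
$\calE(T,g):=\langle(\Id-T)g,g\rangle$.
\item The Rayleigh quotient of a nonzero $g\in\ELL_{0}(\mu)$ is
\[
\lambda(g):=\frac{\calE(P^{*}P,g)}{\|g\|_{2}^{2}}
=1-\frac{\|Pg\|_{2}^{2}}{\|g\|_{2}^{2}}\in[0,1].
\]
\end{itemize}

\section{Weak Poincar\'e inequalities}\label{sec:wpi}

\subsection{General case}\label{sec:general}

\begin{defn}\label{def:wpi}
(Weak Poincar\'e inequality.) Let $\beta\colon(0,\infty)\to[0,\infty)$ tend to
$0$ at infinity, and let $\Phi\colon\ELL_{0}(\mu)\to[0,\infty]$ satisfy
$\Phi(P^{n}g)\le\Phi(g)$ for all $g$ and $n$. The operator $P^{*}P$ satisfies a
\emph{weak Poincar\'e inequality} if
\begin{equation}\label{eq:wpi}
\|g\|_{2}^{2}\le s\,\calE(P^{*}P,g)+\beta(s)\Phi(g),
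\qquad\forall s>0,\ g\in\ELL_{0}(\mu).
\end{equation}
We write $a:=\sup\{\|g\|_{2}^{2}/\Phi(g):g\in\ELL_{0}(\mu)\setminus\{0\}\}$.
\end{defn}

\begin{rem}
In \cite[Definition~4]{ALPW}, $\beta$ is also decreasing and $\Phi$ is
homogeneous of degree two; we use neither property. Taking $s=1/2$ in
\eqref{eq:wpi} shows that $a\le2\beta(1/2)<\infty$. We assume $a>0$, since
otherwise $\Phi$ is infinite on all nonzero functions and there is nothing to
prove.
\end{rem}

\begin{defn}\label{def:F}
For $v>0$ and $x\in(0,a]$, let
\[
K^{*}(v):=\sup_{s>0}\frac{v-\beta(s)}{s},
\qquad
F_{a}(x):=\int_{x}^{a}\frac{\dif v}{K^{*}(v)}.
\]
\end{defn}

The function $K^{*}$ is nondecreasing, and it is positive because
$\beta(s)\to0$. Substituting $u=1/s$ identifies it with the conjugate of
$K(u)=u\beta(1/u)$ in \cite[Definition~6]{ALPW}, so $F_{a}$ is exactly the
function used there.

The following lemma is our only tool. It says that a strong Poincar\'e
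inequality, with constant $K^{*}(v)/v$, holds on the set of functions with
$\|g\|_{2}^{2}\ge v\Phi(g)$.

\begin{lem}\label{lem:key}
Assume \eqref{eq:wpi}. If $v>0$ and $g\in\ELL_{0}(\mu)\setminus\{0\}$ satisfy
$v\Phi(g)\le\|g\|_{2}^{2}$, then
\[
K^{*}(v)\le v\lambda(g).
\]
\end{lem}

\begin{proof}
Dividing \eqref{eq:wpi} by $\|g\|_{2}^{2}$ gives $1\le s\lambda(g)+\beta(s)/v$,
that is, $(v-\beta(s))/s\le v\lambda(g)$ for every $s>0$.
\end{proof}

We can now prove the main result, which comprises Lemma~7 and Theorem~8 of
\cite{ALPW}.

\begin{thm}[Andrieu, Lee, Power and Wang]\label{thm:main}
Suppose that $P^{*}P$ satisfies a weak Poincar\'e inequality. Then
\begin{enumerate}
\item $F_{a}$ is a continuous, convex, strictly decreasing bijection from
$(0,a]$ onto $[0,\infty)$, so that $F_{a}^{-1}(n)\downarrow0$ as $n\to\infty$;
\item for every $f\in\ELL_{0}(\mu)$ with $0<\Phi(f)<\infty$ and every integer
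$n\ge1$,
\[
\|P^{n}f\|_{2}^{2}\le\Phi(f)\,F_{a}^{-1}(n).
\]
\end{enumerate}
\end{thm}

\begin{proof}
1. For each $v\in(0,a)$, the definition of $a$ provides a function $g$ to which
Lemma~\ref{lem:key} applies, so $K^{*}(v)\le v$. The integrand $1/K^{*}(v)$ is
therefore finite, nonincreasing and at least $1/v$. Hence $F_{a}$ is continuous,
convex and strictly decreasing, with $F_{a}(a)=0$ and $F_{a}(x)\ge\log(a/x)$.

2. We may suppose that $P^{n}f\ne0$. Put $v_{k}:=\|P^{k}f\|_{2}^{2}/\Phi(f)$, so
that $a\ge v_{0}\ge\dots\ge v_{n}>0$, and let $k<n$. Since
$\Phi(P^{k}f)\le\Phi(f)$, Lemma~\ref{lem:key} applies to $g=P^{k}f$ and every
$v\in(0,v_{k}]$, giving
\begin{equation}\label{eq:step}
0<K^{*}(v)\le v\Bigl(1-\frac{v_{k+1}}{v_{k}}\Bigr)\le v_{k}-v_{k+1}.
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
F_{a}(v_{n})\ge\int_{v_{n}}^{v_{0}}\frac{\dif v}{K^{*}(v)}
\ge\sum_{k=0}^{n-1}\int_{v_{k+1}}^{v_{k}}\frac{\dif v}{v_{k}-v_{k+1}}=n,
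\end{equation}
and so $v_{n}\le F_{a}^{-1}(n)$.
\end{proof}

\begin{rem}
The first integral in \eqref{eq:sum} equals $F_{a}(v_{n})-F_{a}(v_{0})$, so we
have also proved the finer bound $v_{n}\le F_{a}^{-1}(n+F_{a}(v_{0}))$ of
\cite[Remark~13]{ALPW}. The finiteness of $K^{*}(a)$, recorded in
\cite[Lemma~7]{ALPW} but not needed here, follows on letting $v\uparrow a$ in
$(v-\beta(s))/s\le v$.
\end{rem}

\subsection{Comparison with earlier proofs}\label{sec:compare}

The original proof and ours reach the summation \eqref{eq:sum} through the same
two facts. They differ in how these are obtained.
\begin{enumerate}
\item \emph{The bound $K^{*}(v)\le v$.} In \cite{ALPW} one proves in turn that
$\beta(s)\ge a(1-s)$, that $K(u)\ge a(u-1)$, and that $K^{*}\le a$ on $[0,a]$.
One then concludes from $K^{*}(0)=0$ and the convexity of $K^{*}$. Here the
bound is Lemma~\ref{lem:key} together with $\lambda\le1$.

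\item \emph{The bound $K^{*}\le v_{k}-v_{k+1}$ on $[v_{k+1},v_{k}]$.} In
\cite{ALPW} one first derives an optimised inequality, normalised by
$\Phi(P^{k}f)$. Convexity shows that $K^{*}(v)/v$ is nondecreasing, which allows
the normalisation to be changed to $\Phi(f)$. Monotonicity of $K^{*}$ then
extends the estimate from $v_{k}$ to the interval. Here the bound is
Lemma~\ref{lem:key} with $g=P^{k}f$.
\end{enumerate}
We thus never use the function $K$, the convexity or continuity of $K^{*}$, its
value at $0$, or the monotonicity of $K^{*}(v)/v$. Lemma~\ref{lem:key} could be
deduced from these ingredients of \cite{ALPW}; the saving comes from proving it
first and directly.

\begin{rem}
Replacing $\Phi(P^{k}f)$ by $\Phi(f)$ before optimising over $s$ is not new. It
is done in continuous time in \cite{RW} and \cite[equations (3) and (5)]{GRW},
and with a fixed parameter in \cite[Appendix~A]{ALPW}, where it leads to a
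weaker rate. That device avoids the change of normalisation in the second fact,
but leaves the first to be proved separately. Lemma~\ref{lem:key} covers both
because the level $v$ is free, and need not be a value taken by
$\|g\|_{2}^{2}/\Phi(g)$ or by the sequence $(v_{k})$.
\end{rem}

\subsection{A sharper estimate}\label{sec:sharper}

Omitting the last inequality in \eqref{eq:step} and integrating on a logarithmic
scale, as in \cite{MP}, improves the bound.

\begin{prop}\label{prop:sharper}
In the setting of Theorem~\ref{thm:main}, suppose that $P^{n}f\ne0$ and let
$v_{k}=\|P^{k}f\|_{2}^{2}/\Phi(f)$. Then
\[
\int_{v_{n}}^{v_{0}}\frac{\dif v}{-v\log\bigl(1-K^{*}(v)/v\bigr)}\ge n.
\]
\end{prop}

This implies \eqref{eq:sum}, because $-\log(1-t)\ge t$ for $t\in[0,1)$.

\begin{example}
Suppose that $C_{\mathrm{P}}\|g\|_{2}^{2}\le\calE(P^{*}P,g)$ on $\ELL_{0}(\mu)$
for some $C_{\mathrm{P}}\in(0,1)$. Then \eqref{eq:wpi} holds with
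$\Phi=\|\cdot\|_{2}^{2}$ and $\beta(s)=\mathbb{I}\{s\le1/C_{\mathrm{P}}\}$, for
which $a=1$ and $K^{*}(v)=C_{\mathrm{P}}v$ on $(0,1]$. Theorem~\ref{thm:main}
gives the rate $\exp(-C_{\mathrm{P}}n)$, which falls short of the classical rate
$(1-C_{\mathrm{P}})^{n}$, as noted in \cite[Remark~11]{ALPW}.
Proposition~\ref{prop:sharper} gives exactly $(1-C_{\mathrm{P}})^{n}$. The
iterated bound in \cite[Remark~13]{ALPW} also avoids this loss, but involves an
$n$-fold composition in place of an integral.
\end{example}

\subsection{Reversible case}\label{sec:rev}

For completeness we record the version of the theorem that is applied to
pseudo-marginal chains in \cite{ALPW}, namely their Theorem~22.

\begin{cor}\label{cor:rev}
Let $P$ be $\mu$-reversible, with $\langle Ph,h\rangle\ge0$ for all
$h\in\ELL(\mu)$. If Definition~\ref{def:wpi} holds with $\calE(P,g)$ in place of
$\calE(P^{*}P,g)$, then the conclusions of Theorem~\ref{thm:main} hold with the
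same $\beta$ and $\Phi$.
\end{cor}

\appendix

\section{Remaining proofs for Section~\ref{sec:wpi}}

\begin{proof}[Proof of Proposition~\ref{prop:sharper}]
For $k<n$ and $v\in(0,v_{k}]$, the first two inequalities in \eqref{eq:step} give
$v_{k+1}/v_{k}\le1-K^{*}(v)/v<1$, and hence
\[
0<-\log\bigl(1-K^{*}(v)/v\bigr)\le\log(v_{k}/v_{k+1}).
\]
Since $\int_{v_{k+1}}^{v_{k}}\dif v/v=\log(v_{k}/v_{k+1})$, each of the $n$
intervals $[v_{k+1},v_{k}]$ contributes at least $1$ to the integral.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
We use the classical identity
\[
P-P^{2}=P(\Id-P)P+(\Id-P)P(\Id-P).
\]
As $P^{*}=P$ is a positive contraction, it gives, with $h:=g-Pg$,
\[
\calE(P^{*}P,g)-\calE(P,g)=\calE(P,Pg)+\langle Ph,h\rangle\ge0.
\]
Thus \eqref{eq:wpi} holds and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ALPW}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
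Comparison of Markov chains via weak Poincar\'e inequalities with application to
pseudo-marginal MCMC.
\emph{Annals of Statistics}, 50:3592--3618, 2022. arXiv:2112.05605.

\bibitem{ALPW2}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
Weak Poincar\'e inequalities for Markov chains: theory and applications.
arXiv:2312.11689, 2023.

\bibitem{GRW}
M.~Gao, G.~O. Roberts and A.~Q. Wang.
Limitations of nonreversible lifts for subgeometric diffusions.
arXiv:2611.18548, 2026.

\bibitem{GMT}
S.~Goel, R.~Montenegro and P.~Tetali.
Mixing time bounds via the spectral profile.
\emph{Electronic Journal of Probability}, 11:1--26, 2006.

\bibitem{MP}
B.~Morris and Y.~Peres.
Evolving sets, mixing and heat kernel bounds.
\emph{Probability Theory and Related Fields}, 133:245--266, 2005.

\bibitem{Qin}
Q.~Qin.
Decomposition bounds for MCMC with mixture targets: multimodality and
heavy-tailedness.
arXiv:2611.20513, 2026.

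\bibitem{RW}
M.~R\"ockner and F.-Y. Wang.
Weak Poincar\'e inequalities and $L^{2}$-convergence rates of Markov semigroups.
\emph{Journal of Functional Analysis}, 185:564--603, 2001.

\end{thebibliography}

\end{document}
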